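# Within-Group Unfairness Under Sufficiency: How Many Groups, Which Ones, and How Much

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficiency requires a decision to have the same predictive value in every protected group. Enforcing it can mean rejecting one person while accepting a less promising member of the same group. Baumann, Hannák and Heitz state that the optimal sufficient binary rule does this in all but one of the groups. This paper gives a sharp, quantitative form of that theorem for any number of classes.

With $L$ classes, we show that in a generic population *every* sufficient or nearly sufficient rule is unfair within all but at most $L(L-1)$ groups. Each number of spared groups from $1$ to $L(L-1)$ occurs at the optimum on an open set of populations. For binary decisions, the correct count is therefore one or two.

For binary decisions, we also determine the least within-group unfairness, measured by justified envy, that is compatible with given predictive values. It is attained by a unique rule, which tosses a fair coin on a band of ranks. Finally, for similar groups and any $L$, we identify the spared group and the first-order utility loss of every other group.

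## 1 Introduction

Decisions on loans, hiring and detention are often derived from predicted probabilities. A common way to limit discrimination in such systems is to maximize the decision maker's utility subject to a group fairness constraint [7, 10]. Such a constraint only compares groups, but it also changes how the members of one group are treated relative to each other.

This effect is pronounced for sufficiency, which for binary decisions requires equal positive predictive values (PPV) and equal false omission rates (FOR). Baumann et al. [3, Theorem 4] state that optimal sufficient rules violate within-group fairness in all but one of the groups. Benger and Ligett [4] compute an optimal sufficient rule for finitely many score values. Neither work measures the violation or covers more than two classes. The present paper does both. Its contributions are:

- **How many groups (Theorem 4).** With $L$ classes, a sufficient rule can generically spare at most $L(L-1)$ groups. Giving up utility does not help, and neither does slightly relaxing the constraint. Every count from $1$ to $L(L-1)$ occurs robustly at the optimum. This extends the theorem of [3] and corrects its count.
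- **How much (Theorem 5).** For binary decisions and any score distribution, we find the exact minimum of justified envy and the unique rule attaining it. If a group must give up a mass $\delta$ of true positives and its scores have a continuous positive density, the minimum has order $\delta^{3/2}$. The implementation in [4] has order $\delta$ at the same utility.
- **Which groups (Theorem 6).** If the groups differ by $\varepsilon$, an explicit index determines the spared group and the loss of each other group. In the binary case, the least-envy rule puts a fraction of order $\sqrt\varepsilon$ of each other group into a lottery.

Section 2 reviews earlier work. Section 3 states and proves the results, and Section 4 works through two examples. Section 5 concludes. Two lemmas are proved in the appendices.

## 2 Related Work

### 2.1 Group Fairness and Within-Group Fairness

Independence, separation and sufficiency are the three standard group fairness criteria [2]. Scores that are calibrated in each group satisfy sufficiency, but the decisions obtained by thresholding them generally do not [5, 6].

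Within-group fairness, as defined in [3], forbids passing over an individual in favor of a lower-scoring member of the same group. Favier and Calders [9] call such violations *cherry-picking* and show that many fairness objectives can force them. To measure them, we borrow the term *justified envy* from school choice [1].

### 2.2 Optimal Decisions Under Fairness Constraints

Group-specific thresholds are optimal under statistical parity and under parity of a single error rate [7, 10]. Under PPV parity, an upper-bound threshold may be needed [3]. Zeng et al. [14] give a condition that excludes this, and Wilms and Heitz [13] extend the threshold characterization to Pareto frontiers.

For sufficiency, [3] and [4] intersect the groups' feasible PPV-FOR regions and locate the optimum on the boundary of the intersection. Part (iii) of Theorem 4 is essentially their observation, which we reprove without restrictions on the score distributions or on the order of PPV and FOR. Both papers note that the groups' boundaries can cross, and [3] treats a crossing as an exceptional case. We show that it is the optimum on an open set of populations.

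Our proofs use the classical convexity of the set of confusion matrices [8, 9], a dimension count, and water-filling. For narrow bands, our least-envy rule has the form of the tie-breaker design that Owen and Varian [12] study in causal inference. Li and Owen [11] optimize such designs under the same two linear constraints as ours. Their objective is estimation efficiency, for which the fair coin is in general not optimal.

## 3 Within-Group Fairness of Sufficient Decisions

### 3.1 Problem Statement and Notation

Each individual has a group $A\in\{1,\dots,m\}$, an unknown label $Y$ with $L\ge2$ possible values, and a score $S$ in the probability simplex $\Delta\subset\mathbb R^L$. Scores are calibrated by group: $P[Y=l\mid S,A]=S_l$.

Group $a$ has share $w_a>0$, score distribution $P_a$ and base rate $\pi_a=E_a[S]$, a row vector. We assume only that the support of each $P_a$ spans $\mathbb R^L$. For $L=2$, this says that the score is not constant. A *population* is a tuple $(w_a,P_a)_{a\le m}$. Populations converge if the shares converge and the distributions converge weakly.

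A *decision rule* assigns one of the $L$ labels as the decision $D$, based on $(S,A)$ and independent randomness. Its confusion matrix $C_a$ in group $a$ has rows
$$C_{a,k}=E_a[\mathbf 1\{D=k\}\,S].$$
The row sums of $C_a$ are the decision rates $\mu_{a,k}$, and its vector of column sums is $\pi_a$. The *pooled* matrix is $C=\sum_a w_aC_a$. We use Euclidean inner products and norms for both vectors and matrices.

A rule is *$\eta$-sufficient* if there are $Q_1,\dots,Q_L\in\Delta$ with
$$\|C_{a,k}-\mu_{a,k}Q_k\|\le\eta\quad\text{for all }a,k.$$
It is *sufficient* if this holds with $\eta=0$, that is, if $Y$ and $A$ are independent given $D$.

Decision $k$ yields utility $u_{kl}$ when the label is $l$. An *optimal* rule maximizes $\langle u,C\rangle$ among sufficient rules. Let $Z$ be the space of $L\times L$ matrices with zero column sums. Its dimension is
$$N=L(L-1).$$
Subtracting the same vector from every row of $u$ changes utility by a constant, so we take $u\in Z$.

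We call a matrix $W$ with rows $W_k$ *regular* if

- $W_{ll}>W_{kl}$ whenever $k\ne l$, and
- the values $\langle W_1,s\rangle,\dots,\langle W_L,s\rangle$ all coincide at exactly one $s\in\Delta$, which is interior to $\Delta$.

The second condition says that $s\mapsto(\langle W_k-W_L,s\rangle)_{k<L}$ is a bijection from the affine hull of $\Delta$ to $\mathbb R^{L-1}$ whose zero is interior. Regular matrices thus form an open set. We assume that $u$ is regular. This covers accuracy, class-weighted accuracy, and every binary utility that strictly prefers correct decisions.

For $L=2$, the labels are $0$ and $1$, and we identify $S$ with the probability of label $1$. We write $\mu$ for a selection rate, $p$ for the PPV and $q$ for the FOR. We scale $u$ so that utility equals $U=E[D(S-c)]$ up to a constant, where $c\in(0,1)$ is the unconstrained threshold.

### 3.2 Within-Group Fairness

**Definition 1.** Let $W$ be a matrix whose rows are not all equal. A rule is a *threshold rule for $W$* in group $a$ if $D\in\arg\max_k\langle W_k,S\rangle$ almost surely in that group. It is *within-group fair* in group $a$ if this holds for some such $W$ with $W_{ll}\ge W_{kl}$ for all $k,l$.

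For $L=2$, the threshold rules are the lower- and upper-bound thresholds, with arbitrary tie-breaking. The within-group fair rules are the lower-bound thresholds, including the constant rules. Apart from allowing ties, this is the definition in [3].

For $L>2$, the definition is our extension. It asks that all members of a group be judged by one standard, which need not be the decision maker's own.

### 3.3 Attainable Confusion Matrices With or Without Sufficiency

For a score distribution $P$ with mean $\pi$ and a matrix $C$ with column sums $\pi$, define the *gap* and the *slack* by
$$g_P(C,W)=E_P\big[\max_k\langle W_k,S\rangle\big]-\langle W,C\rangle,\qquad \rho_P(C)=\min_{W\in Z,\ \|W\|=1}g_P(C,W).$$
A *normal* at $C$ is a unit matrix $W\in Z$ with zero gap. We call $C$ *attainable* if it is the confusion matrix of some rule.

**Lemma 2.**

(a) $C$ is attainable if and only if $\rho_P(C)\ge0$. The gap and the slack are jointly continuous in their arguments. The slack is concave and $1$-Lipschitz in $C$.

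(b) A rule is a threshold rule for $W$ if and only if its gap for $W$ is zero. Hence it is a threshold rule if and only if its slack is zero.

(c) Let $C$ be attainable, and let $V\in Z$ satisfy $\langle W,V\rangle<0$ for every normal $W$ at $C$. Then any matrices $C(\tau)=C+\tau V+o(\tau)$ with column sums $\pi$ are attainable for small $\tau>0$.

(d) If $P$ has a positive density and $W\in Z$ is regular, the threshold rule for $W$ is almost surely unique. The only normal at its confusion matrix is $W/\|W\|$.

The proof is in Appendix A. Two rules that disagree with probability $x$ have confusion matrices at distance at most $\sqrt2\,x$. A rule with slack $\rho$ therefore disagrees with *every* threshold rule with probability at least $\rho/\sqrt2$.

To describe sufficiency, set
$$\Gamma(C,\pi)=\operatorname{diag}(\pi C^{-1})\,C$$
for invertible $C$. This matrix is smooth in $C$, is linear in $\pi$, and has column sums $\pi$. If $C$ itself has column sums $\pi$, then $\Gamma(C,\pi)=C$.

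**Lemma 3.**

(a) A rule with invertible pooled matrix $C$ is sufficient if and only if $C_a=\Gamma(C,\pi_a)$ for all $a$. If the base rates span $\mathbb R^L$, every sufficient rule has an invertible pooled matrix.

(b) Along a convergent sequence of populations, consider $\eta_n$-sufficient rules with $\eta_n\to0$. Every limit point of their tuples of confusion matrices belongs to a sufficient rule of the limit population. In particular, an optimal rule exists whenever a sufficient one does.

(c) An optimal rule with invertible pooled matrix is a threshold rule in at least one group.

(d) Suppose that one invertible matrix $C^*$ is attainable in every group of a population. Along any sequence of populations converging to it, optimal rules eventually exist, and the lower limit of their utilities is at least $\langle u,C^*\rangle$.

The proof is in Appendix B.

### 3.4 The Number of Groups Spared Under Sufficiency

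The common predictive values $Q_1,\dots,Q_L$ have $N$ degrees of freedom, and each group with a threshold rule imposes one equation on them. This suggests that at most $N$ groups can be spared. The next theorem proves this and shows that utility maximization can use any positive number of these degrees of freedom.

**Theorem 4.** Fix $L\ge2$, $m\ge1$ and a regular utility $u$.

(i) There is an open and dense set of populations, independent of $u$, each of which has the following property for some $\eta>0$: every $\eta$-sufficient rule has slack at least $\eta$ in all but at most $L(L-1)$ groups. In particular, every such rule is within-group unfair in all but at most $L(L-1)$ groups.

(ii) For each $r$ with $1\le r\le\min\{m,L(L-1)\}$, there is a nonempty open set of populations in which optimal rules exist and each of them is within-group fair in exactly $r$ groups.

(iii) If $L=2$, every optimal rule of every population is within-group fair in at least one group.

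*Proof of (i).* We may assume $m\ge N+1$, and hence $m\ge L$. Let $\mathcal G$ be the set of populations in which no sufficient rule has zero slack in $N+1$ groups.

*Openness and robustness.* Consider a convergent sequence of populations, the $n$-th of which has a $1/n$-sufficient rule with slack below $1/n$ in $N+1$ groups. Pass to a subsequence on which these groups are fixed and all confusion matrices converge. By Lemmas 2(a) and 3(b), the limit population is not in $\mathcal G$. Every population in $\mathcal G$ therefore has a neighborhood on which the claim holds with a common $\eta$. In particular, $\mathcal G$ is open.

*Density.* Take any population, and let $X_a$ have the distribution of $S-\pi_a$ in group $a$. Replace $P_a$ by the distribution of $b_a+t_aX_a$. Here $t_a>0$, the entries of $b_a$ sum to one, and all entries of $b_a-t_a\pi_a$ are positive. The new scores lie in $\Delta$ and have mean $b_a$.

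The admissible pairs $(b_a,t_a)$ form an open $L$-dimensional set whose closure contains $(\pi_a,1)$. It is thus enough to show that almost every choice of parameters gives a population in $\mathcal G$.

For almost every choice, the $b_a$ span $\mathbb R^L$. By Lemma 3(a), a sufficient rule then has
$$C_a=\operatorname{diag}(\mu_a)Q,\qquad \mu_a=b_aQ^{-1},$$
where $Q$ is invertible and has unit row sums. Such matrices $Q$ form an open subset of an $N$-dimensional affine space.

Consider a group with zero slack, and drop its index. We show that, given $Q$, the pair $(b,t)$ is described by only $L-1$ parameters. If $\mu_k=0$ for some $k$, this is immediate: $b=\sum_{j\ne k}\mu_jQ_j$ has $L-2$ free parameters, and $t$ is one more.

Suppose instead that all $\mu_k>0$. On the affine hull of $\Delta$, write $\langle W_k,s\rangle=\beta_k+\langle v_k,s-b\rangle$, where the entries of each $v_k$ sum to zero. Then $W\in Z$ means $\sum_k\beta_k=0$ and $\sum_kv_k=0$. The gap equals
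$$E\big[\max_k(\beta_k+t\langle v_k,X\rangle)\big]-\langle\mu,\beta\rangle-\Lambda(v),\qquad \Lambda(v)=\sum_k\mu_k\langle v_k,Q_k-b\rangle .$$
It is unchanged by a common shift of the $\beta_k$. Its infimum over $\beta$ is $t\,\Phi(v,\mu)-\Lambda(v)$, where
$$\Phi(v,\mu)=\inf_\beta\Big\{E\big[\max_k(\beta_k+\langle v_k,X\rangle)\big]-\langle\mu,\beta\rangle\Big\}.$$

We bound $\Phi$ for $\|v\|=1$. Taking $\beta=0$ gives $\Phi\le2$. For a lower bound, we use two elementary facts:

- For any vector $z$ and any $j,k$, we have $\max_iz_i-\langle\mu,z\rangle\ge(\min_i\mu_i)\,|z_j-z_k|$.
- For a centered random variable $\xi$ and a constant $\gamma$, we have $E|\xi+\gamma|\ge\frac12E|\xi|$.

Together they give
$$\Phi(v,\mu)\ \ge\ \tfrac12(\min_i\mu_i)\max_{j,k}E|\langle v_j-v_k,X\rangle|\ \ge\ \kappa\min_i\mu_i .$$
The constant $\kappa>0$ is independent of $v$, by the spanning assumption and compactness of the unit sphere.

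The function $\Phi(v,\cdot)$ is concave, as an infimum of affine functions. Since it takes values in $[0,2]$, it is locally Lipschitz in the interior of the simplex, uniformly in $v$. It follows that
$$t^*(Q,b)=\sup_{\|v\|=1}\frac{\Lambda(v)}{\Phi(v,\mu)}$$
is locally Lipschitz on the open set where $\mu=bQ^{-1}$ is positive.

All gaps are nonnegative, so $t\ge t^*(Q,b)$. Some nonzero $W\in Z$ has zero gap. Its component $v$ is nonzero, because otherwise its gap would be $\max_k\beta_k-\langle\mu,\beta\rangle>0$. For this $v$, rescaled to unit length, $t\,\Phi(v,\mu)\le\Lambda(v)$. Hence $t=t^*(Q,b)$, and again only $L-1$ parameters are free.

Now fix $N+1$ groups, and fix for each of them which of the finitely many cases above applies. Their parameters range over a space of dimension $(N+1)L$. The parameters for which all of them have zero slack under a common $Q$ lie in a locally Lipschitz image of an open set of dimension
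$$N+(N+1)(L-1)=(N+1)L-1.$$
Such an image has measure zero. There are finitely many choices of groups and cases, so $\mathcal G$ is dense. ∎

*Proof of (ii).* We construct one population and then show that all nearby populations have the required property.

*Construction.* Choose $E_1,\dots,E_{r-1}\in Z$ such that $u,E_1,\dots,E_{r-1}$ are linearly independent. This is possible because $r\le N$. Set $W^a=u+E_a$ for $a<r$, and $W^r=u-\sum_{a<r}E_a$. These $r$ matrices are linearly independent and have average $u$. We take the $E_a$ small enough that all $W^a$ are regular.

Let $\pi$ be the uniform vector and $e_k$ the $k$-th vertex of $\Delta$. Put $Q_k=(1-\theta)e_k+\theta\pi$, and let $C^*$ have rows $Q_k/L$. Choose $\theta>0$ so small that the following hold:

1. For each $a\le r$, the point $Q_k$ is interior to the cell on which $k$ uniquely maximizes $\langle W^a_k,s\rangle$.
2. Every nonnegative matrix $C$ with column sums $\pi$ and $\langle u,C\rangle\ge\langle u,C^*\rangle$ is invertible.

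The first requirement can be met by regularity. The second can be met because $I/L$ is the unique utility maximizer among nonnegative matrices with column sums $\pi$, and $C^*\to I/L$ as $\theta\to0$.

Take any shares, and let $P_a=\frac1L\sum_k\nu_{a,k}$, where $\nu_{a,k}$ has mean $Q_k$. For $a\le r$, let $\nu_{a,k}$ be supported on the $k$-th cell of $W^a$, with positive density there. For $a>r$, let it have positive density on all of $\Delta$. To obtain such a distribution, give a small weight to the uniform distribution on the required set, and give the rest to a small ball whose center corrects the mean.

For $a\le r$, the matrix $C^*$ belongs to the threshold rule for $W^a$. By Lemma 2(d), its only normal is $W^a/\|W^a\|$. For $a>r$, it belongs to the rule that takes decision $k$ with probability $d\nu_{a,k}/(L\,dP_a)$. This rule gives every decision positive probability at almost every score. It is therefore not a threshold rule, and its slack is positive.

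*Convergence of optimal rules.* Take any sequence of populations converging to this one. By Lemma 3(d), optimal rules eventually exist. Choose any, with matrices $C_a^n$ and pooled matrix $C^n$.

By Lemma 3(b) and (d), every limit point is a sufficient rule whose pooled matrix $C$ satisfies $\langle u,C\rangle\ge\langle u,C^*\rangle$. Thus $C$ is invertible, and every group has the matrix $\Gamma(C,\pi)=C$. Attainability gives $\langle W^a,C\rangle\le\langle W^a,C^*\rangle$ for $a\le r$. The $W^a$ average to $u$, so all these inequalities are equalities. Lemma 2(b) and (d) now give $C=C^*$.

Hence $C_a^n\to C^*$ for every $a$. By continuity, the groups $a>r$ eventually have positive slack. For $a\le r$, any normals at $C_a^n$ converge uniformly to $W^a/\|W^a\|$, so they are eventually regular. Such a group is therefore within-group fair as soon as its slack is zero.

*All $r$ groups have zero slack.* Suppose that some group $b\le r$ has positive slack along a subsequence. By linear independence, there is $V\in Z$ with
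$$\langle W^b,V\rangle=r,\qquad\langle W^a,V\rangle=-1\quad(a\le r,\ a\ne b).$$
Then $\langle u,V\rangle=1/r$.

The curve $\tau\mapsto\Gamma(C^n+\tau V,\pi_a^n)$ starts at $C_a^n$. Its initial derivative $V_a^n$ tends to $V$, because $\Gamma$ is smooth and $\Gamma(C^*+\tau V,\pi)=C^*+\tau V$. For a fixed large $n$ in the subsequence, we thus have $\langle W,V_a^n\rangle<0$ for every group $a$ and every normal $W$ at $C_a^n$. Here we use that group $b$ and the groups $a>r$ have no normals.

By Lemma 2(c), all these curves are attainable for small $\tau>0$. They define a sufficient rule with pooled matrix $C^n+\tau V$, whose utility exceeds the optimum by $\tau/r$. This is a contradiction.

So along every such sequence, optimal rules are eventually fair in exactly the groups $1,\dots,r$. The same then holds on a neighborhood of the constructed population. ∎

*Proof of (iii).* Suppose that an optimal rule is fair in no group. Then all selection rates lie in $(0,1)$.

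If $p>q$, the pooled matrix is invertible and no group uses an upper-bound threshold. No group then has a threshold rule, contradicting Lemma 3(c).

If $p=q$, all base rates are equal. The pooled matrix $C$ is then attained in every group by a score-independent lottery, which has positive slack. Using $C+\tau u$ in every group, for small $\tau>0$, is sufficient and better.

If $p<q$, then $p<\pi_a<q$ for all $a$. Take any $p',q'$ with $p\le p'<\pi_a<q'\le q$ for all $a$, and define $\mu_a'$ by $\pi_a=\mu_a'p'+(1-\mu'_a)q'$. Every convex function $\varphi$ satisfies
$$E_a[\varphi(S)]\ge\mu_a\varphi(p)+(1-\mu_a)\varphi(q)\ge\mu'_a\varphi(p')+(1-\mu'_a)\varphi(q').$$
With $\varphi=\max_k\langle W_k,\cdot\rangle$, Lemma 2(a) shows that PPV $p'$ and FOR $q'$ are attainable in every group. If $\pi$ is the pooled base rate, then $U=(q-\pi)(p-c)/(q-p)$, and
$$\frac{\partial U}{\partial p}=\frac{(q-\pi)(q-c)}{(q-p)^2},\qquad\frac{\partial U}{\partial q}=\frac{(p-c)(\pi-p)}{(q-p)^2}.$$
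If $q>c$, raising $p$ increases utility. Otherwise $p<c$, and lowering $q$ does. Both contradict optimality. ∎

Distributions with positive density are dense among all score distributions, and so are those with finite support. Theorem 4 therefore remains true within the setting of [3] and within that of [4].

Genericity cannot be dropped from part (i), since identical groups are all spared. Part (ii) shows that no genericity assumption restores the count "all but one".

### 3.5 The Least Unfair Decision Rules

We now let $L=2$ and ask how much unfairness a group must bear. Utility and sufficiency depend only on the confusion matrices. We can therefore choose freely, in each group, among all rules with the required matrix.

Fix a group with score distribution function $F$. Its confusion matrix is determined by the selection rate $\mu$ and the error rate $e=P[D\ne Y]$. For two independent members $(S,D)$ and $(S',D')$, define the *justified envy*
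$$\operatorname{Env}=E\big[(S'-S)_+\,D\,(1-D')\big].$$
This counts the pairs that violate within-group fairness, weighted by their score difference.

The *shortfall* $\delta$ is the loss in $P[D=1,Y=1]$ relative to the lower-bound threshold with the same selection rate. If that threshold has error rate $e_0$, then $e-e_0=2\delta$.

Let $R$ be an individual's rank by score, with ties broken at random, so that $R$ is uniform on $[0,1]$. For $\lambda\in[0,1]$, the *band rule* selects with probability
$$d_\lambda(R)=\begin{cases}\mathbf 1\{\lambda>1-\mu\},&R<|1-\mu-\lambda|,\\[2pt] \tfrac12,&|1-\mu-\lambda|\le R\le1-|\mu-\lambda|,\\[2pt] \mathbf 1\{\lambda<\mu\},&R>1-|\mu-\lambda|.\end{cases}$$
For small $\lambda$, it tosses a fair coin for the ranks within $\lambda$ of the cutoff $1-\mu$, rejects those below, and accepts those above. The endpoints $\lambda=0$ and $\lambda=1$ are the lower- and upper-bound thresholds. For $y\in[0,1]$, we also set
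$$T_0(y)=|y-(1-\mu)|,\qquad T_1(y)=1-|y-\mu|.$$
Then $T_0\le T_1$, and we let $T_\lambda(y)$ be the point of $[T_0(y),T_1(y)]$ nearest to $\lambda$.

**Theorem 5.** For any $F$ and any attainable pair $(\mu,e)$, there is $\lambda$ with $\int_0^1T_\lambda(F(x))\,dx=e$. The band rule $d_\lambda$ attains $(\mu,e)$, and every rule attaining $(\mu,e)$ satisfies
$$\operatorname{Env}\ \ge\ \operatorname{Env}^*=\frac14\int_0^1\Big(T_\lambda(F(x))^2-T_0(F(x))^2\Big)\,dx.$$
Equality holds if and only if the rule's selection probability given the score agrees almost surely with that of the band rule.

If $F$ has a density of at least $f_0$ on $[0,1]$, then
$$\operatorname{Env}^*\ge\tfrac13\sqrt{8f_0}\;\delta^{3/2}.$$
This is an equality for uniform scores, with $f_0=1$, whenever $2\delta\le\min\{\mu,1-\mu\}^2$.

*Proof.* For a rule attaining $(\mu,e)$, let
$$G(x)=P[D=1,\,S\le x],\qquad H(x)=P[D=0,\,S>x],\qquad T=G+H.$$
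Then $G-H=F-(1-\mu)$. Since $G,H\ge0$ and $G\le\min\{F,\mu\}$, we have
$$T_0\circ F\le T\le T_1\circ F.\tag{1}$$
Calibration gives
$$\int_0^1T=E[D(1-S)]+E[(1-D)S]=e.\tag{2}$$
Writing $(S'-S)_+=\int_0^1\mathbf 1\{S\le x<S'\}\,dx$, we also get
$$\operatorname{Env}=\int_0^1GH=\frac14\int_0^1\big(T^2-(T_0\circ F)^2\big).\tag{3}$$

The integral of $T_\lambda\circ F$ is continuous in $\lambda$, so (1) and (2) provide the required $\lambda$.

From the definitions, $d_\lambda=(1+T_\lambda')/2$ almost everywhere, with $T_\lambda(0)=1-\mu$ and $T_\lambda(1)=\mu$. Integrating shows that the band rule has selection rate $\mu$ and
$$G^*=\tfrac12\big(F+T_\lambda\circ F-(1-\mu)\big).$$
Its function $T$ is thus $T^*=T_\lambda\circ F$. By (2) and (3), it has error rate $e$ and envy $\operatorname{Env}^*$.

At each $x$, the value $T^*$ is the projection of $\lambda$ onto an interval containing $T$. Hence $(T-T^*)(T^*-\lambda)\ge0$. Using $\int(T-T^*)=0$, we obtain
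$$4(\operatorname{Env}-\operatorname{Env}^*)=\int(T-T^*)^2+2\int(T-T^*)(T^*-\lambda)\ \ge\ 4\int(G-G^*)^2.$$
If $\operatorname{Env}=\operatorname{Env}^*$, then $G=G^*$ almost everywhere. By right-continuity and $G(1)=G^*(1)=\mu$, they agree everywhere. Since $G$ determines the selection probability given the score, this proves uniqueness.

For the last claim, let $n(z)$ be the Lebesgue measure of $\{x:T_0(F(x))<z<T_1(F(x))\}$. Fubini's theorem gives
$$\delta=\frac12\int_0^\lambda n(z)\,dz,\qquad\operatorname{Env}^*=\frac12\int_0^\lambda z\,n(z)\,dz.\tag{4}$$
The density bound implies $n(z)\le2z/f_0$. So $\delta(z)=\frac12\int_0^zn$ satisfies $z\ge\sqrt{2f_0\,\delta(z)}$, and
$$\operatorname{Env}^*=\int_0^\lambda z\,\delta'(z)\,dz\ \ge\ \tfrac23\sqrt{2f_0}\;\delta^{3/2}.$$
For uniform scores and $z\le\min\{\mu,1-\mu\}$, we have $n(z)=2z$, which gives equality. ∎

Any optimal rule can thus be replaced by band rules at no cost in utility or sufficiency.

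For comparison, [4] realizes a confusion matrix by replacing the threshold, with some probability $\kappa$, by a score-independent lottery of rate $\mu$. For fixed $F$ and $\mu$, the shortfall is proportional to $\kappa$. That rule has $G\ge(1-\kappa)(F-1+\mu)_+$ and $H\ge\kappa(1-\mu)(1-F)$. For continuous $F$ and $0<\mu<1$, its envy is therefore at least a constant times $\delta$ as $\delta\to0$.

### 3.6 Optimal Decision Rules for Similar Groups

Theorem 5 expresses unfairness through the shortfall. We now compute the shortfall from the population when the groups are close to each other. This also identifies the spared group, for any $L$.

Fix the shares, and let
$$P_a=(1-\varepsilon)P+\varepsilon\tilde P_a .$$
Here $P$ has a positive density $f$ and mean $\pi$, and the $\tilde P_a$ are arbitrary distributions with means $\tilde\pi_a$. Let $C_0$ be the confusion matrix of the unconstrained optimum for $P$. We assume that $C_0$ is invertible, which is automatic for $L=2$. The *index* of group $a$ is
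$$z_a=E_{\tilde P_a}\big[\max_k\langle u_k,S\rangle\big]-\langle u,\Gamma(C_0,\tilde\pi_a)\rangle .$$
It measures how informative the group's scores are, after a correction for its base rate. For $L=2$, with $p_0$ and $q_0$ the PPV and FOR of $C_0$, it reads
$$z_a=E_{\tilde P_a}[(S-c)_+]-(p_0-c)\,\frac{\tilde\pi_a-q_0}{p_0-q_0}.$$
Put $\zeta_a=z_a-\min_bz_b$.

**Theorem 6.** For small $\varepsilon>0$, optimal rules exist. Any choice of them satisfies the following as $\varepsilon\to0$.

(i) The utility per member lost in group $a$, relative to the unconstrained optimum, is $\varepsilon\zeta_a+o(\varepsilon)$.

(ii) For small $\varepsilon$, at least one group is treated within-group fairly, and every such group has $\zeta_a=0$. If the smallest index is unique, exactly that group is spared.

(iii) If $L=2$, the shortfall of group $a$ is $\delta_a=\varepsilon\zeta_a+o(\varepsilon)$. Suppose also that $P$ and $\tilde P_a$ have continuous densities on $[0,1]$, that $f(c)>0$, and that $\zeta_a>0$. Then the band of group $a$ has mass $(1+o(1))\sqrt{8f(c)\,\varepsilon\zeta_a}$, and
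$$\operatorname{Env}_a^*=(1+o(1))\,\tfrac13\sqrt{8f(c)}\;(\varepsilon\zeta_a)^{3/2}.$$

*Proof.* Existence follows from Lemma 3(d). By Lemma 3(b) and (d), any limit point of optimal rules attains the unconstrained optimum for $P$ in every group. Lemma 2(d) then shows that all the groups' matrices tend to $C_0$. In particular, the pooled matrix is eventually invertible.

For invertible $C$, write
$$g_a(C,W)=g_{P_a}(\Gamma(C,\pi_a),W),\qquad z_a(C,W)=g_{\tilde P_a}(\Gamma(C,\tilde\pi_a),W).$$
The function $z_a(\cdot,\cdot)$ is continuous, and $z_a(C_0,u)=z_a$. Because $\Gamma$ is linear in the base rate, the contribution of $P$ is the same in all groups. Hence
$$g_a(C,W)-g_b(C,W)=\varepsilon\big(z_a(C,W)-z_b(C,W)\big).\tag{5}$$

*(i)* For an optimal rule with pooled matrix $C$, the loss in group $a$ is $g_a(C,u)\ge0$. Applying (5) with a group $b$ of smallest index shows that this loss is at least $\varepsilon\zeta_a+o(\varepsilon)$. It therefore suffices to construct, for each $\gamma>0$ and small $\varepsilon$, a sufficient rule with total loss $\varepsilon(\bar\zeta+\gamma)$, where $\bar\zeta=\sum_aw_a\zeta_a$.

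Let $B_a$ be the matrix of an unconstrained optimum for $\tilde P_a$, and set
$$C=(1-\varepsilon)C_0+\varepsilon\sum_aw_aB_a-\varepsilon(\bar\zeta+\gamma)\frac{u}{\|u\|^2}.$$
The column sums of $C$ equal the pooled base rate, so $\sum_aw_ag_a(C,u)=\varepsilon(\bar\zeta+\gamma)$. By (5), $g_a(C,u)=\varepsilon(\zeta_a+\gamma)+o(\varepsilon)$.

Define $M_a(\varepsilon)$ by $\Gamma(C,\pi_a)=(1-\varepsilon)M_a(\varepsilon)+\varepsilon B_a$. This is a smooth curve with column sums $\pi$ and $M_a(0)=C_0$, and
$$(1-\varepsilon)\,\langle u,C_0-M_a(\varepsilon)\rangle=g_a(C,u).$$
Thus $\langle u,M_a'(0)\rangle=-(\zeta_a+\gamma)<0$. By Lemma 2(c) and (d), $M_a(\varepsilon)$ is attainable for $P$ when $\varepsilon$ is small. Consequently, for all $W$,
$$g_a(C,W)=(1-\varepsilon)\,g_P(M_a(\varepsilon),W)+\varepsilon\, g_{\tilde P_a}(B_a,W)\ge0.$$
So each $\Gamma(C,\pi_a)$ is attainable, which gives the required rule.

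*(ii)* By Lemma 3(c), some group has a threshold rule. Suppose that group $a$ has one along a sequence $\varepsilon\to0$. Its normals tend to $u/\|u\|$ by Lemma 2(d). They are eventually regular, so the rule is fair in that group. Inserting them into (5) gives, for every $b$,
$$0\le g_b(C,W)=\varepsilon\big(z_b-z_a+o(1)\big)/\|u\|.$$
Hence $\zeta_a=0$.

*(iii)* Let $W^{(t)}\in Z$ be the matrix for which selecting an individual of score $s$ gains $s-t$ over rejecting them, so that $W^{(c)}=u$. Then
$$g_a(C,W^{(t)})=E_a[(S-t)_+]+t\mu_a-E_a[DS].$$
This is minimized at a $(1-\mu_a)$-quantile $t_a$ of $P_a$, and the minimum is $\delta_a$. Since $f$ is positive, $t_a\to c$. By (5),
$$\delta_a-\delta_b\ \ge\ g_a(C,W^{(t_a)})-g_b(C,W^{(t_a)})=\varepsilon(z_a-z_b)+o(\varepsilon).$$
Exchanging $a$ and $b$ gives the reverse inequality. By (ii), some group has $\delta_b=\zeta_b=0$, so $\delta_a=\varepsilon\zeta_a+o(\varepsilon)$.

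Finally, for small $z$, the quantity $n(z)$ in (4) is the length of a score interval of probability $2z$ around $t_a$. The densities are uniformly bounded, so $\delta_a\to0$ forces $\lambda\to0$. By continuity, $n(z)=(2+o(1))\,z/f(c)$ uniformly for $z\le\lambda$. Then (4) gives
$$\delta_a=(1+o(1))\frac{\lambda^2}{2f(c)},\qquad\operatorname{Env}_a^*=(1+o(1))\frac{\lambda^3}{3f(c)}.$$
The band has mass $2\lambda$, and both claims follow. ∎

Part (ii) describes a regime in which the count stated in [3] is correct, and it names the spared group.

## 4 Illustrative Examples

Both examples are binary and have two groups of equal size, which we call $0$ and $1$. The utility is accuracy, so $c=1/2$.

### 4.1 An Optimum That Spares Two Groups

We take Population 2 of [3], with scores distributed as $\mathrm{Beta}(2,3)$ in group 0 and $\mathrm{Beta}(3,2)$ in group 1. In group 0,
$$P[S\le t]=6t^2-8t^3+3t^4,\qquad E[S\,\mathbf 1\{S\le t\}]=4t^3-6t^4+\tfrac{12}5t^5 .$$
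A lower-bound threshold $t$ in this group gives the following values.

| $t$ | PPV | FOR | PPV + FOR |
|---|---|---|---|
| 0.56 | 0.6808 | 0.3169 | 0.9978 |
| 0.57 | 0.6877 | 0.3210 | 1.0087 |

Some $t=\frac12+\tau$ with $0.06<\tau<0.07$ therefore yields $p+q=1$. By symmetry, the threshold $1-t$ yields the same PPV and FOR in group 1. This pair of thresholds is sufficient and has utility $U^*=\frac12(p-\frac12)>0.09$. We show that it is the only optimal rule.

Consider a sufficient rule with utility $U\ge U^*$. Put $x=p-\frac12$ and $y=\frac12-q$. Positive utility implies $x,y>0$. The base rates $0.4$ and $0.6$ lie between $q$ and $p$, so $x,y\in[0.1,0.5]$. With $\xi=|x-y|/(x+y)\le\frac23$, we have
$$U=\frac{xy}{x+y}=\frac{(x+y)(1-\xi^2)}4 .$$

Let $K=E_0[(S-t)_+]$, which by symmetry equals $E_1[(1-t-S)_+]$. The inequalities $E_0[D(S-t)]\le K$ and $E_1[(1-D)(1-t-S)]\le K$ read
$$\frac{(y-0.1)(x-\tau)}{x+y}\le K,\qquad\frac{(x-0.1)(y-\tau)}{x+y}\le K.$$
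Both are tight for the pair of thresholds. Expanding the larger left-hand side gives
$$U+\frac{\tau(1-\xi^2)}{40\,U}+\frac{(0.1-\tau)\,\xi}2\ \le\ U^*+\frac{\tau}{40\,U^*}.$$
Here $\tau\xi^2/(40U)\le0.013\,\xi$ and $(0.1-\tau)\xi/2\ge0.015\,\xi$. Moreover, $U+\tau/(40U)$ is strictly increasing for $U\ge0.09$. Hence $\xi=0$ and $U=U^*$. Both inequalities are then tight, so the rule agrees almost surely with the two thresholds.

The optimum, with thresholds of about $0.562$ and $0.438$, is thus within-group fair in both groups. This contradicts Theorem 4 of [3] as stated.

### 4.2 A Small Difference and a Large Lottery

Let group 1 have uniform scores, and let group 0 have the distribution $(1-\varepsilon)\,\mathrm{Unif}[0,1]+\varepsilon\,\mathrm{Beta}(2,2)$. Their best accuracies are $\frac34$ and $\frac34-\frac{\varepsilon}{16}$.

Both base rates are $\frac12$. By Lemma 3(a), a sufficient rule that beats guessing has the same confusion matrix in both groups. The optimum therefore uses the threshold $\frac12$ in group 0. It gives group 1 the selection rate $\frac12$ and the shortfall $\varepsilon/32$.

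By (3) and (4), the two implementations compare as follows in group 1.

| Rule | Description | Justified envy |
|---|---|---|
| Mixture [4] | Reverse each threshold decision with probability $\varepsilon/8$ | $\dfrac{\varepsilon}{192}+\dfrac{\varepsilon^2}{768}$ |
| Band rule | Toss a fair coin for scores within $\sqrt\varepsilon/4$ of $\frac12$ | $\dfrac{\varepsilon^{3/2}}{192}$ |

For $\varepsilon=0.04$, the best accuracies differ by only a quarter of a percentage point. The least-envy optimal rule nevertheless tosses a coin for 10% of group 1, namely for the scores in $[0.45,0.55]$. Its envy is about one fifth of that of the mixture.

## 5 Conclusions

Sufficiency with $L$ classes generically leaves room for within-group fairness in at most $L(L-1)$ groups, and optimal rules robustly realize every positive count up to this bound. For binary decisions, the optimum generically spares one or two groups. In the other groups, a fair coin on a band of ranks is the unique way to minimize justified envy at the required confusion matrix.

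Two questions remain. The tolerance $\eta$ in Theorem 4 comes from compactness and is not explicit. The least-envy rule is derived for binary decisions only.

For a regulator, the results have two consequences. With many groups, accepting lower utility generically cannot remove the within-group unfairness that sufficiency causes. Its size, however, depends on a choice of implementation that is invisible in every confusion matrix, and the best choice costs the decision maker nothing.

## Appendix A: Proof of Lemma 2

(a) The rules form a convex, weak-star compact subset of $L^\infty(P)^L$. The confusion matrix is a weak-star continuous linear function of the rule, so the attainable set is convex and compact. The maximum of $\langle W,C\rangle$ over this set is $E_P[\max_k\langle W_k,S\rangle]$. The separation theorem, applied in the affine space of matrices with column sums $\pi$, gives the first claim.

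For unit $W$, the function $\max_k\langle W_k,\cdot\rangle$ is $1$-Lipschitz. The gap and the slack are therefore $1$-Lipschitz in $C$, and $1$-Lipschitz in $P$ for the $1$-Wasserstein distance, which metrizes weak convergence on $\Delta$. The gap is also continuous in $W$. The slack is concave in $C$ as a minimum of affine functions.

(b) The gap of a rule is the expectation of the nonnegative variable $\max_k\langle W_k,S\rangle-\langle W_D,S\rangle$. Any $W$ whose rows are not all equal can be shifted and scaled to a unit element of $Z$ without changing its maximizers.

(c) The normals form a compact set, possibly empty. For some $\kappa>0$, they all lie in the relatively open set $O$ of unit matrices $W\in Z$ with $\langle W,V\rangle<-\kappa$. On $O$, we have $g_P(C(\tau),W)\ge\kappa\tau-o(\tau)$ uniformly. On the compact remainder of the sphere, $g_P(C,W)$ has a positive lower bound. All gaps are thus nonnegative for small $\tau>0$.

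(d) Ties have probability zero, so the rule is unique. Let $W'$ be a normal at its matrix. Since the density is positive, decision $k$ maximizes $\langle W'_k,s\rangle$ on the closure of the $k$-th cell of $W$.

By regularity, the differences $\langle W_k-W_L,s\rangle$ take all sufficiently small values near the interior point where all decisions tie. Any two cells $j$ and $k$ therefore share a face of dimension $L-2$. This face linearly spans $(W_j-W_k)^\perp$, and $W_j'-W_k'$ vanishes on it. Hence $W_j'-W_k'=c_{jk}(W_j-W_k)$, with $c_{jk}=c_{kj}\ge0$.

For distinct $j,k,l$, the vectors $W_j-W_k$ and $W_k-W_l$ are linearly independent. Adding the corresponding relations gives $c_{jk}=c_{kl}=c_{jl}$. All coefficients thus agree. Since $W,W'\in Z$, the matrix $W'$ is a positive multiple of $W$. ∎

## Appendix B: Proof of Lemma 3

(a) A rule is sufficient exactly when each row of $C_a$ is a multiple of the corresponding row of $C$, that is, when $C_a=\operatorname{diag}(x_a)C$ for some vector $x_a$. Taking column sums gives $\pi_a=x_aC$. Both claims follow.

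(b) The limits are attainable by Lemma 2(a). Along a subsequence, the vectors $Q_k$ converge as well, and the defining inequalities pass to the limit. For a constant sequence of populations, this shows that the tuples of confusion matrices of sufficient rules form a compact set.

(c) Suppose that all slacks are positive. Then the matrices $\Gamma(C+\tau u,\pi_a)$ are attainable for small $\tau>0$. They define a sufficient rule with pooled matrix $C+\tau u$, which has higher utility.

(d) All groups of the limit population have the same base rate $\pi$, given by the column sums of $C^*$. Let $C^\circ$ be the matrix of the rule that decides uniformly at random. By the spanning assumption, this is not a threshold rule, so its slack is positive in every group.

For small $\sigma>0$, the matrix $C^\sigma=(1-\sigma)C^*+\sigma C^\circ$ is invertible. By concavity, it has positive slack in every group. The matrices $\Gamma(C^\sigma,\pi_a^n)$ converge to $C^\sigma$, so they are eventually attainable. Their rows are multiples of those of $C^\sigma$, so they define sufficient rules, with utilities tending to $\langle u,C^\sigma\rangle$. Optimal rules exist by (b), and letting $\sigma\to0$ gives the bound. ∎
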